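# A Long Finite Memory Overcomes Bounded Bias: Almost Sure Observational Learning with Unbounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents make binary decisions in sequence about a binary state. Each sees the last $K$ decisions and a private signal with unbounded likelihood ratio. We allow the agents to be biased. Each compares her posterior odds with a threshold in $[1/\Lambda,\Lambda]$, which may depend arbitrarily on her position, her observations and a private type. An agent can then do worse than her predecessor, and beliefs need not form a martingale, so neither standard argument for learning applies.

We prove that for every $\Lambda$ there is an explicit finite $K$, depending only on $\Lambda$ and the signal distributions, with which every such population learns the state almost surely. The error probability decays as it does for unbiased agents, up to constant factors in time and in error. Consequently, with a long enough memory, every equilibrium learns almost surely in any game with bounded stakes whose payoff externalities are uniformly smaller than the reward for a correct decision. This includes forward looking agents with discount factor below $1/2$.

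The memory must grow with $\Lambda$. For symmetric signals and publicly known thresholds that do not depend on observations, we determine it up to a logarithmic factor and a constant rescaling of $\Lambda$. It is the waiting time for a signal strong enough to outweigh the bias.

## 1 Introduction

### 1.1 Problem motivation

Consider customers who choose between two products after reading the latest few reviews. They agree on which product is better in each state of the world, but not on how much evidence is needed. Some fear one kind of mistake more than the other. Some like to follow the crowd, and some care about the readers who come after them. Each of these motives moves the belief at which a customer changes her choice.

Two arguments are commonly used to show that such a sequence of decisions approaches the truth. If the whole history is observed, the public belief is a martingale and converges. If only part of it is observed, one uses the *improvement principle*: an agent can copy a predecessor, so she does at least as well. The first argument needs unlimited memory. The second needs a common objective, and Lobel and Sadler [16] showed that without one, learning can fail even when signals are arbitrarily strong.

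Drakopoulos [7] meets the same obstacle for forward looking agents who observe $K$ predecessors. For unbounded signals, that thesis treats $K=1$. It exhibits learning and non-learning equilibria, conjectures that monotone equilibria learn in probability, and leaves almost sure learning open. The difficulty is that a forward looking agent does not use the myopic threshold, and her actual threshold is hard to compute.

We ask whether a finite memory can guarantee learning when nothing is known about the thresholds except a bound on their size.

### 1.2 Contributions

All results assume two states, two decisions and Unbounded Likelihood Ratios.

(i) **Learning.** If thresholds lie in $[1/\Lambda,\Lambda]$ and $K$ satisfies one explicit inequality, decisions converge almost surely to the state (Theorem 1).

(ii) **Speed.** Under the same condition, we bound the error probability above and below by rescalings of one function of the signal tails. We also characterize when the last mistake has finite expected time (Theorem 2).

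(iii) **Heterogeneous preferences.** Suppose thresholds do not depend on observations. Then learning holds on every deterministic network in which agents see sufficiently many immediate predecessors. For signals with power tails, a moment condition can replace boundedness (Theorem 3).

(iv) **The memory required.** If such thresholds are also publicly known, we give upper and lower bounds on the memory that nearly match for symmetric signals (Theorems 4 and 5).

(v) **Strategic agents.** With long enough memory, all equilibria learn almost surely if stakes are bounded and externalities are uniformly smaller than an agent's own stake (Theorem 6). This covers the altruistic learning game of [7] for every discount factor $\delta<1/2$.

The proof of (i) rests on a balance argument. We show that a run of $K$ identical decisions is created only at odds strictly above $\Lambda$ in its favor, and is broken only at odds at most $\Lambda$. But in each state of the world, creations and breaks alternate. These facts are compatible only if both events happen finitely often.

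### 1.3 Related literature

#### 1.3.1 Statistics/engineering literature

Cover [6] designed a rule with $K=1$ that learns almost surely from unbounded signals. Papastavrou and Athans [17] proved learning in probability for myopic tandems. Drakopoulos [7] and Drakopoulos, Ozdaglar and Tsitsiklis [8] showed that with bounded signals no rule learns almost surely, so an assumption like ours is needed.

Two of our ingredients have ancestors in this literature. Cover [6] used long runs as tests. Hellman and Cover [12] balanced probability flows across a cut to bound the accuracy of finite automata. Here the rules are not designed, and the balance yields a positive result.

#### 1.3.2 Economics literature

Following [3, 5], Smith and Sørensen [19] proved that unbounded signals lead to a correct herd when the full history is observed. In that setting, heterogeneous preferences are studied in [10, 19], congestion in [9], and forward looking motives in [2, 20].

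For partial observation and a common objective, the improvement principle is developed in [1, 4, 13], and it gives learning in probability. Rates for unbiased agents are studied in [11, 15, 18].

The closest work is that of Lobel and Sadler [16]. With diverse preferences they obtain failures of learning for bounded neighborhoods, and positive results based on homophily or on dense observation. To our knowledge, no earlier result shows that a fixed finite memory suffices for arbitrary bounded heterogeneity, even for learning in probability.

### 1.4 Organization

Section 2 gives the model. Section 3 proves the main theorem, and Section 4 finds the speed of learning. Section 5 treats heterogeneous preferences and the size of the memory. Section 6 treats strategic agents, and Section 7 concludes.

## 2 The model

### 2.1 Formulation

The state $\theta\in\{0,1\}$ is uniform. We write $\mathbb P^j$ and $\mathbb E^j$ for probability and expectation given $\theta=j$. Given $\theta=j$, the signals $s_1,s_2,\dots$ are independent with law $F_j$. The two laws are mutually absolutely continuous, and $L=dF_1/dF_0$.

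Agent $n$ also has a private type $z_n$, which includes any randomization. Types are independent of each other and of the state and signals. Their laws may vary with $n$.

Agent $n$ observes $v_n=(x_k)_{k\in D_n}$ and decides $x_n=d_n(v_n,s_n,z_n)\in\{0,1\}$. Unless stated otherwise we use the *window model*,
$$D_n=\{k\ge1:\ n-K\le k\le n-1\}.$$
A network *contains the window* if each $D_n$ is a deterministic subset of $\{1,\dots,n-1\}$ that includes this set.

A profile $(d_n)$ achieves *almost sure learning* if $x_n\to\theta$ almost surely. It achieves *learning in probability* if $\mathbb P(x_n=\theta)\to1$.

### 2.2 Unbounded likelihood ratios

For $t>0$ let
$$G_0(t)=F_0(L<t),\qquad G_1(t)=F_1(L>1/t),\qquad G=\min(G_0,G_1),\qquad \bar G=\max(G_0,G_1).$$
We assume **Unbounded Likelihood Ratios** throughout: $G(t)>0$ for all $t>0$. Signals are *symmetric* if $G_0=G_1$. They have *power tails with exponent* $a>0$ if there are $c_1,c_2>0$ with $c_1t^a\le G_j(t)\le c_2t^a$ for $t\le1$ and $j=0,1$.

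For $r\ge1$ let
$$\Delta_0(r)=F_0(L<1/r)-F_1(L<1/r),\qquad \Delta_1(r)=F_1(L>r)-F_0(L>r),$$
and let $\Delta=\max(\Delta_0,\Delta_1)$. These functions are positive and right-continuous, and
$$(1-1/r)\,\bar G(1/r)\le\Delta(r)\le \bar G(1/r).\tag{1}$$

### 2.3 Biased agents

The *odds* of an event $A$ are $\rho(A)=\mathbb P^1(A)/\mathbb P^0(A)$. Put $\rho_n(v)=\rho(\{v_n=v\})$. The posterior odds of agent $n$ are $R_n=\rho_n(v_n)L(s_n)$. For every event $B$ determined by $(v_n,s_n,z_n)$,
$$\mathbb P^1(B)=\mathbb E^0[R_n\mathbf 1_B].\tag{2}$$

**Definition 1.** A profile is a *threshold profile* if there are thresholds $T_n=T_n(v_n,z_n)\in(0,\infty)$ such that, almost surely, $x_n=1$ when $R_n>T_n$ and $x_n=0$ when $R_n<T_n$. Ties are broken arbitrarily. The profile has *bias at most* $\Lambda\ge1$ if $1/\Lambda\le T_n\le\Lambda$ for all $n$.

Myopic agents have $T_n=1$. In a threshold profile, every finite string of decisions has positive probability in both states. Hence every nonempty event determined by finitely many decisions has well defined odds.

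The words "by symmetry" refer to exchanging the labels 0 and 1. This inverts $L$ and $T_n$ and exchanges $G_0$ with $G_1$. It does not require symmetric signals.

## 3 Almost sure learning under bounded bias

**Theorem 1.** *Consider the window model with Unbounded Likelihood Ratios. Suppose that*
$$\bigl(1+\Delta(\Lambda^2)\bigr)^{K-1}>\Lambda^2.\tag{3}$$
*Then every profile with bias at most $\Lambda$ achieves almost sure learning. The expected number of $n$ with $x_n\ne x_{n+1}$ is bounded by a constant depending only on $\Lambda$, $K$ and the signal laws.*

Since $\Delta$ is positive, (3) holds for all large $K$. We isolate three properties of a profile, verify them under (3), and then show that they imply learning.

### 3.1 Three properties

For $n>K$ define the events that a run of $K$ ones is present, begins, and ends:
$$U_n=\{x_{n-K}=\dots=x_{n-1}=1\},$$
$$B_n=\{x_{n-K}=0,\ x_{n-K+1}=\dots=x_n=1\},\qquad E_n=U_n\cap\{x_n=0\}.$$
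Let $g(t)=\frac14G\bigl(t/(2\Lambda)\bigr)$, which is positive and nondecreasing. In the first two properties, $n$ is any agent and $A$ is any nonempty event determined by $v_n$.

**(P1)** $\rho(A\cap\{x_n=0\})\le\Lambda$ and $\rho(A\cap\{x_n=1\})\ge1/\Lambda$.

**(P2)** $\mathbb P^1(x_n=1\mid A)\ge g(\rho(A))$ and $\mathbb P^0(x_n=0\mid A)\ge g(1/\rho(A))$.

**(P3)** There is $\lambda>\Lambda$ such that $\rho(B_n)\ge\lambda$ for all $n>K$.

Property (P1) is a weak form of the overturning principle of [19].

**Lemma 1.** *On any network, a profile with bias at most $\Lambda$ satisfies (P1) and (P2). Property (P2) also holds for a threshold profile in which each $T_n$ depends only on $z_n$ and lies in $[1/\Lambda,\Lambda]$ with probability at least $1/2$.*

*Proof.* We have $R_n\le\Lambda$ on $\{x_n=0\}$ and $R_n\ge1/\Lambda$ on $\{x_n=1\}$. So (2) gives (P1). Next,
$$\mathbb P^1\bigl(A\cap\{\rho_n(v_n)\le\rho(A)/2\}\bigr)\le\tfrac12\rho(A)\,\mathbb P^0(A)=\tfrac12\mathbb P^1(A).$$
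On the rest of $A$, the agent decides 1 whenever $T_n\le\Lambda$ and $L(s_n)>2\Lambda/\rho(A)$. Given $\theta$, the variables $v_n,s_n,z_n$ are independent. This gives the first inequality of (P2) in both cases. The second follows by symmetry. ∎

**Lemma 2.** *Let $X\ge0$ have finite mean $m$, let $0\le t\le T$, and let $B$ satisfy $\{X>T\}\subseteq B\subseteq\{X\ge T\}$. Then*
$$\mathbb E[X\mathbf 1_B]\ge\Bigl(m+\mathbb E\bigl[(m-X)\mathbf 1_{\{X<t\}}\bigr]\Bigr)\mathbb P(B).$$
*In particular, taking $t=0$, we have $\mathbb E[X\mathbf 1_B]\ge m\,\mathbb P(B)$.*

*Proof.* Assume $\mathbb P(B)>0$. We have $X\ge T$ on $B$ and $X\le T$ off $B$, and $B\subseteq\{X\ge t\}$. Therefore
$$\mathbb E[X\mid B]\ge\mathbb E[X\mid X\ge t]=m+\frac{\mathbb E[(m-X)\mathbf 1_{\{X<t\}}]}{\mathbb P(X\ge t)}.$$
The fraction is nonnegative, because $\mathbb E[X\mid X\ge t]\ge m$. It is thus at least its numerator. ∎

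The next lemma shows that evidence accumulates along a run, although old decisions are being forgotten. Forgetting averages the odds of different histories, so it cannot lower their minimum.

**Lemma 3.** *In the window model, suppose that $(1+\Delta_0(\Lambda^2))^{K-1}>\Lambda^2$. Then every profile with bias at most $\Lambda$ satisfies (P3), with $\lambda$ depending only on $\Lambda$, $K$ and the signal laws.*

*Proof.* By right-continuity, choose $r>\Lambda^2$ with $(1+\Delta_0(r))^{K-1}\ge r$. Put
$$a_j=\Lambda^{-1}\min\{r,\ (1+\Delta_0(r))^j\}.$$
We claim that for every $n$ and every value $v$ of $v_n$ that ends in at least $j$ ones,
$$\rho(\{v_n=v,\ x_n=1\})\ge a_j.$$
For $j=0$ this is (P1). Let $j\ge1$ and assume the claim for $j-1$.

The vector $v_n$ is a function of $(v_{n-1},x_{n-1})$. Thus $\{v_n=v\}$ is a disjoint union of events $\{v_{n-1}=v',\,x_{n-1}=1\}$ in which $v'$ ends in at least $j-1$ ones. Each has odds at least $a_{j-1}$, so $\rho_n(v)\ge a_{j-1}$.

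Let $h^i=\mathbb P^i(x_n=1\mid v_n=v)$. The odds in the claim equal $\rho_n(v)h^1/h^0$. For each fixed type, the agent compares $L$ with $T_n/\rho_n(v)$. We apply Lemma 2 to $X=L$ under $F_0$ and average over types.

- If $\rho_n(v)\ge r/\Lambda$, take $t=0$. Then $h^1\ge h^0$, and the odds are at least $r/\Lambda\ge a_j$.
- If $\rho_n(v)<r/\Lambda$, then $T_n/\rho_n(v)>1/r$, so we may take $t=1/r$. Then $h^1\ge(1+\Delta_0(r))h^0$, and the odds are at least $(1+\Delta_0(r))a_{j-1}\ge a_j$.

This proves the claim. Taking $v=(0,1,\dots,1)$ and $j=K-1$ gives (P3) with $\lambda=r/\Lambda>\Lambda$. ∎

### 3.2 The balance of runs

For $n\ge2$, let $S_n=\{x_{n-1}=0,\ x_n=1\}$. Let $\beta_n=\mathbb P^1(x_n=0)$.

**Lemma 4.** *Consider a threshold profile satisfying (P2) on a network containing the window. Then*
$$\beta_{n-1}\,g(\beta_{n-1})\le\mathbb P^1(S_n).\tag{4}$$
*If $x_n$ converges almost surely, its limit is $\theta$.*

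*Proof.* The event $\{x_{n-1}=0\}$ has odds at least $\beta_{n-1}$, so (P2) gives (4). If $x_n$ converges almost surely, then $\mathbb P^1(S_n)\to0$, and (4) forces $\beta_n\to0$. The limit is therefore 1 when $\theta=1$. The case $\theta=0$ follows by symmetry. ∎

Below, $c$ and $C$ denote positive constants that depend only on $\Lambda,\lambda,K$ and the signal laws. They may change from line to line.

**Proposition 1.** *Consider a threshold profile satisfying (P1)–(P3) on a network containing the window. Let $\mu=(\Lambda+\lambda)/2$ and*
$$W_n=\mathbb P^1(U_n^c)+\mu\,\mathbb P^0(U_n),\qquad n>K.$$
*Then*
$$\mathbb P^1(B_n)+\mathbb P^0(E_n)\le C\,(W_n-W_{n+1}),\qquad n>K,\tag{5}$$
$$\mathbb P^0(S_n)+\mathbb P^1(S_n)\le C\,(W_{n+K-1}-W_{n+K}),\qquad n\ge2.\tag{6}$$
*The expected number of switches is at most $C$, and almost sure learning holds.*

*Proof.* We have $\mathbf 1_{U_{n+1}}-\mathbf 1_{U_n}=\mathbf 1_{B_n}-\mathbf 1_{E_n}$. Using (P3) for $B_n$ and (P1) for $E_n$,
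$$
\begin{aligned}
W_n-W_{n+1}&=\bigl[\mathbb P^1(B_n)-\mu\mathbb P^0(B_n)\bigr]+\bigl[\mu\mathbb P^0(E_n)-\mathbb P^1(E_n)\bigr]\\
&\ge(1-\mu/\lambda)\,\mathbb P^1(B_n)+(\mu-\Lambda)\,\mathbb P^0(E_n).
\end{aligned}
$$
Both coefficients are positive, which proves (5).

Fix $n\ge2$, and for $0\le j\le K$ put
$$A_j=\{x_{n-1}=0,\ x_n=\dots=x_{n+j-1}=1\},\tag{7}$$
where $A_0=\{x_{n-1}=0\}$. Then $A_1=S_n$ and $A_K=B_{n+K-1}$. For $j<K$, the event $A_j$ is determined by $v_{n+j}$.

By (P1), $\rho(A_j)\ge1/\Lambda$ for $j\ge1$. By (P2), $\mathbb P^1(A_{j+1})\ge g(1/\Lambda)\mathbb P^1(A_j)$ for $1\le j<K$. Hence
$$\mathbb P^1(B_{n+K-1})\ge g(1/\Lambda)^{K-1}\,\mathbb P^1(S_n),\qquad \mathbb P^0(S_n)\le\Lambda\,\mathbb P^1(S_n).$$
Together with (5), this proves (6).

Since $0\le W_n\le1+\mu$, summing (6) bounds the expected number of switches from 0 to 1. There is at most one more switch from 1 to 0. So $x_n$ converges almost surely, and Lemma 4 identifies the limit. ∎

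*Proof of Theorem 1.* By symmetry we may assume $\Delta(\Lambda^2)=\Delta_0(\Lambda^2)$. Lemmas 1 and 3 give (P1)–(P3), and Proposition 1 applies. ∎

### 3.3 Discussion

The quantity $W_n$ is the weighted error of an outside observer who announces 1 exactly when the last $K$ decisions are all 1. The agents need not improve on one another, but this observer improves at every step.

For $\Lambda=1$, condition (3) reads $K\ge2$. Our subject is $\Lambda>1$, where the improvement principle is unavailable.

## 4 The speed of learning

Let $\tau$ be the index of the last wrong decision, with $\tau=0$ if there is none. Define
$$N(\varepsilon)=\int_\varepsilon^1\frac{dt}{t\,G(t)},\qquad 0<\varepsilon\le1.$$
Let $\varphi:[0,\infty)\to(0,1]$ be the inverse of this decreasing function.

**Theorem 2.** *Under the assumptions of Theorem 1, every profile with bias at most $\Lambda$ satisfies, for all sufficiently large $n$,*
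$$\frac{\varphi(5n)}{12\Lambda}\le\mathbb P(x_n\ne\theta)\le\mathbb P(\tau\ge n)\le C\varphi(cn).$$
*Moreover, $\mathbb E\tau$ and the expected number of mistakes are each finite if and only if $\int_0^1dt/G(t)<\infty$.*

The upper bound needs only the three properties.

**Lemma 5.** *Under the assumptions of Proposition 1, $\mathbb P(\tau\ge n)\le C\varphi(cn)$ for all $n\ge1$.*

*Proof.* Let $n>K$. We first show that $\mathbb P(\tau\ge n)\le CW_n$.

- If $\theta=1$ and $\tau\ge n$, then either $U_n$ fails or $E_m$ occurs for some $m\ge n$. Use $\mathbb P^1(E_m)\le\Lambda\mathbb P^0(E_m)$ and sum (5).
- If $\theta=0$ and $\tau\ge n$, then either $U_n$ holds or $S_m$ occurs for some $m\ge n-K+1$. Sum (6).

It remains to bound $W_n$. Put $I_n=W_n-W_{n+K}$ and $y_n=\mathbb P^0(U_n)$. By (6),
$$\sum_{m=n-K+1}^{n}\mathbb P^1(S_m)\le CI_n.$$
If $U_n$ fails, then $x_{n-1}=0$ or one of these events $S_m$ occurs. Therefore
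$$W_n\le\beta_{n-1}+\mu y_n+CI_n.$$
By (4), $\beta_{n-1}g(\beta_{n-1})\le CI_n$. By (P2) and (5), $y_ng(y_n)\le\mathbb P^0(E_n)\le CI_n$.

One of the three terms bounding $W_n$ is at least $W_n/3$. In each case
$$I_n\ge c_0W_n\,G(c_0W_n),$$
for a constant $c_0>0$ that we may take below $1/(1+\mu)$. Since $tG(t)$ is increasing,
$$N(c_0W_{n+K})-N(c_0W_n)\ge\frac{I_n}{W_nG(c_0W_n)}\ge c_0.$$
Thus $N(c_0W_n)\ge c_0\lfloor(n-K-1)/K\rfloor$, and $W_n\le C\varphi(cn)$ for $n\ge4K+2$. Enlarging $C$ covers the remaining $n$. ∎

*Proof of Theorem 2.* Exchanging the labels changes neither $\tau$ nor $\varphi$. So Lemma 5 gives the upper bound.

For the lower bound, define $N_j$ as $N$ with $G_j$ in place of $G$. Then $N\le N_0+N_1$. By Theorem 1, $y_n\to0$ and $\mathbb P^1(U_n)\to1$. For large $n$ we therefore have
$$\rho(U_n)\ge\frac1{2y_n},\qquad 6\Lambda y_n\le1,\qquad G_0(3\Lambda y_n)\le\frac12.$$
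An agent who observes $K$ ones then decides 0 only if $L(s_n)\le2\Lambda y_n$. Hence
$$y_{n+1}\ge y_n\bigl(1-G_0(3\Lambda y_n)\bigr)\ge y_n/2.$$
If $y_{n+1}<y_n$, it follows that
$$N_0(6\Lambda y_{n+1})-N_0(6\Lambda y_n)\le\frac{y_n-y_{n+1}}{y_{n+1}\,G_0(6\Lambda y_{n+1})}\le2.$$
Otherwise the left side is nonpositive. So $N_0(6\Lambda y_n)\le2n+O(1)$.

By symmetry, $N_1(6\Lambda y_n')\le2n+O(1)$, where $y_n'$ is the probability under $\mathbb P^1$ that $v_n$ consists of zeros. Consequently
$$\mathbb P(x_{n-1}\ne\theta)\ge\tfrac12\max(y_n,y_n')\ge\frac{\varphi(4n+O(1))}{12\Lambda},$$
which gives the lower bound.

The last assertion follows by summing over $n$, because $\int_0^\infty\varphi(x)\,dx=\int_0^1dt/G(t)$. ∎

For power tails with exponent $a$, the error probability is $\Theta(n^{-1/a})$. The function $\varphi$ solves $\varphi'=-\varphi\,G(\varphi)$ almost everywhere. This is the form of equation found in [11] for the public belief under full observation. The integral test is the one that Rosenberg and Vieille [18] obtained for unbiased agents. Thus bounded bias, together with a window satisfying (3), leaves their efficiency criterion unchanged.

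## 5 Heterogeneous preferences and the memory they require

In this section $T_n$ depends only on $z_n$. This describes an agent whose type fixes her costs of the two kinds of error, with $T_n$ the ratio of these costs. For such agents, evidence accumulates conditionally on any observed event.

**Lemma 6.** *On any network, consider a threshold profile in which $T_n$ depends only on $z_n$. Let $A$ be a nonempty event determined by $v_n$, and let $h^j(z)=\mathbb P^j(x_n=1\mid A,z_n=z)$. For almost every $z$:*

*(a) $h^1(z)\ge h^0(z)$.*

*(b) If $T_n(z)\ge1/\Lambda$ and $1/\Lambda\le\rho(A)\le M$, then*
$$h^1(z)\ge\Bigl(1+\tfrac14G\bigl(1/(4\Lambda M)\bigr)\Bigr)h^0(z).$$

*Proof.* Write $\rho=\rho(A)$. Under $\mathbb P^0(\cdot\mid A,z_n=z)$, the variable $R_n$ has mean $\rho$. By (2), the mean of $R_n\mathbf 1_{\{x_n=1\}}$ is $\rho h^1(z)$. Lemma 2 with $t=0$ gives (a).

For (b), take $t=1/(2\Lambda)$, which is at most $\rho/2$ and at most $T_n(z)$. By Markov's inequality, $\rho_n(v_n)\le2\rho$ with conditional probability at least $1/2$. On that event, $L(s_n)<1/(4\Lambda M)$ implies $R_n<t$. Therefore
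$$\mathbb E^0\bigl[(\rho-R_n)\mathbf 1_{\{R_n<t\}}\mid A\bigr]\ge\frac\rho2\cdot\frac12\,G\bigl(1/(4\Lambda M)\bigr),$$
and Lemma 2 gives (b). ∎

### 5.1 Private preferences on general networks

**Theorem 3.** *Assume Unbounded Likelihood Ratios. Consider a threshold profile in which each $T_n$ depends only on $z_n$. Suppose that either*

*(a) the bias is at most $\Lambda$; or*

*(b) signals have power tails with exponent $a$, and $\mathbb E[T_n^{a+1}+T_n^{-(a+1)}]\le M$ for all $n$.*

*There is a finite $K$, depending only on the signal laws and on $\Lambda$ or $M$, such that the profile achieves almost sure learning on every network containing the window of length $K$. The bound of Lemma 5 also holds.*

*Proof.* We first find $\Lambda$ such that (P1) holds and $\mathbb P(1/\Lambda\le T_n\le\Lambda)\ge1/2$ for all $n$. In case (a), the given $\Lambda$ works.

In case (b), Markov's inequality gives $\Lambda_0\ge1$ with $\mathbb P(1/\Lambda_0\le T_n\le\Lambda_0)\ge1/2$ for all $n$. We may assume $c_2\ge1$, so that $F_0(L\le t)\le c_2t^a$ for all $t>0$. Fix an observation $v$ with odds $\rho$.

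If $\rho\le1$, Lemma 6(a) shows that $\{v_n=v,\,x_n=0\}$ has odds at most 1. If $\rho>1$, then by (2),
$$\frac{\mathbb P^1(v_n=v,\ x_n=0)}{\mathbb P^0(v_n=v)}\le\mathbb E\bigl[T_n\,F_0(L\le T_n/\rho)\bigr]\le c_2M\rho^{-a},$$
while
$$\mathbb P^0(x_n=0\mid v_n=v)\ge\tfrac12c_1(\Lambda_0\rho)^{-a}.$$
In both cases the odds are at most $\Lambda:=\max\{\Lambda_0,\ 2c_2M\Lambda_0^a/c_1\}$. Summing over $v$ and using symmetry proves (P1).

Lemma 1 now gives (P2). For (P3), let $A$ be determined by $v_n$, with $1/\Lambda\le\rho(A)\le2\Lambda$. Put $\kappa=\frac14G(1/(8\Lambda^2))$.

For a type with $1/\Lambda\le T_n(z)\le\Lambda$, Lemma 6(b) gives $h^1(z)-h^0(z)\ge\kappa h^1(z)/2$. The proof of Lemma 1 gives $h^1(z)\ge\frac12G(1/(2\Lambda^2))$. For all other types, $h^1(z)\ge h^0(z)$. Averaging,
$$\mathbb P^1(x_n=1\mid A)-\mathbb P^0(x_n=1\mid A)\ge\kappa':=\tfrac18\kappa\,G\bigl(1/(2\Lambda^2)\bigr).$$
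So a decision of 1 multiplies the odds of $A$ by at least $1+\kappa'$. If $\rho(A)>2\Lambda$, it does not reduce them, by Lemma 6(a).

Apply this to the events (7), starting from $\rho(A_1)\ge1/\Lambda$. If $(1+\kappa')^{K-1}\ge2\Lambda^2$, then (P3) holds with $\lambda=2\Lambda$. Proposition 1 and Lemma 5 complete the proof. ∎

### 5.2 Learning with known preferences

We say that preferences are *known* if every $T_n$ is a constant. An outside observer can then choose which agents to watch. This lets us replace $\Lambda^2$ by a multiple of $\Lambda$ in the memory bound.

**Theorem 4.** *Assume Unbounded Likelihood Ratios, known preferences and bias at most $\Lambda$. If*
$$K\ge\frac{96\log(2\Lambda)}{G(1/(8\Lambda))},$$
*then almost sure learning holds on every network containing the window.*

*Proof.* Let $\kappa=\frac14G(1/(8\Lambda))$ and $\ell=1+\lceil\log(2\Lambda)/\log(1+\kappa)\rceil$. Since $\log(1+\kappa)\ge4\kappa/5$, we have $\ell\le8\log(2\Lambda)/G(1/(8\Lambda))$. Thus $K\ge12\ell$.

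Divide the agents into consecutive blocks of length $4\ell$. Each agent observes the earlier part of her block and the two blocks before it.

*Step 1: one group of agents.* Consider $\ell$ agents of one block whose thresholds are at most 1. Let $A$ be a nonempty event determined by decisions that all of them observe. Let $A^+$ be the part of $A$ on which they all decide 1, and let $A^-=A\setminus A^+$.

- We have $\rho(A^+)\ge2$. Indeed, the first decision brings the odds to at least $1/\Lambda$, by (P1). By Lemma 6 with $M=2$, each further decision multiplies them by at least $1+\kappa$ until they reach 2, and never lowers them.
- We have $\rho(A^-)\le1$. To see this, split $A^-$ according to the first member of the group who decides 0. Her posterior odds are at most 1, so (2) applies.
- If $\rho(A)\ge1/2$, then $\mathbb P^1(A^+)\ge q\,\mathbb P^1(A)$, where $q=g(1/2)\,g(1/\Lambda)^{\ell-1}$. This follows from (P1) and (P2).

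*Step 2: one block.* We define a summary $\xi_k\in\{0,1\}$ of block $k$. Suppose at least $2\ell$ of its agents have thresholds at most 1. Form two successive groups of $\ell$ such agents. Set $\xi_k=1$ if and only if at least one group is unanimous for 1.

Let $A$ be a nonempty event determined by block $k-1$. The event $A\cap\{\xi_k=1\}$ is the disjoint union of $A^+$ and $(A^-)^+$, so it has odds at least 2. The event $A\cap\{\xi_k=0\}$ equals $A^-\setminus(A^-)^+$. Hence
$$(\mathbb P^0-\mathbb P^1)(A\cap\{\xi_k=0\})\ge(\mathbb P^0-\mathbb P^1)(A^-)+\tfrac12\mathbb P^1\bigl((A^-)^+\bigr).$$
Both terms on the right are nonnegative. If $\rho(A^-)\le1/2$, the first is at least $\mathbb P^0(A^-)/2$. Otherwise the second is at least $q\,\mathbb P^0(A^-)/4$. So for $j=0,1$,
$$(\mathbb P^j-\mathbb P^{1-j})(A\cap\{\xi_k=j\})\ge\frac q4\,\mathbb P^j(A\cap\{\xi_k=j\}).\tag{8}$$

If fewer than $2\ell$ agents of the block have thresholds at most 1, then at least $2\ell$ have thresholds above 1. In that case define $\xi_k$ with the labels exchanged. Inequality (8) holds by symmetry. In either case, a unanimous block has its common decision as its summary.

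*Step 3: convergence.* Put $\varepsilon_k=\mathbb P^0(\xi_k=1)+\mathbb P^1(\xi_k=0)$. Applying (8) with $A=\{\xi_{k-1}=1-j\}$ gives
$$\varepsilon_{k-1}-\varepsilon_k=\sum_{j=0,1}(\mathbb P^j-\mathbb P^{1-j})(\xi_{k-1}=1-j,\ \xi_k=j)\ge\frac q4\,\mathbb P(\xi_k\ne\xi_{k-1}).$$
Thus $\sum_k\mathbb P(\xi_k\ne\xi_{k-1})<\infty$, and $\xi_k$ is eventually constant.

Let $n$ belong to block $k\ge2$, and let $A=\{\xi_{k-1}=0,\ x_n=1\}$. By (P1) and (P2), given $A$ and $\theta=1$, all further agents through block $k+1$ decide 1 with probability at least $g(1/\Lambda)^{8\ell}$. In that case $\xi_{k+1}=1$. Also $\mathbb P^0(A)\le\Lambda\mathbb P^1(A)$. Together with the symmetric bounds, this gives
$$\mathbb P(x_n\ne\xi_{k-1})\le C\,\mathbb P(\xi_{k+1}\ne\xi_{k-1}).$$
Blocks have a fixed length, so these probabilities are summable over $n$. Therefore $x_n$ converges almost surely, and Lemma 4 applies. ∎

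### 5.3 No learning in probability when the memory is short

The next construction adapts to blocks the alternating preferences that Lobel and Sadler [16] use for $K=1$.

**Theorem 5.** *Consider the window model with Unbounded Likelihood Ratios. Suppose that $\Lambda>4$ and $K\,\bar G(4/\Lambda)\le1/4$. Then there is a profile with known preferences and bias at most $\Lambda$ such that $\mathbb P(x_n\ne\theta)\ge1/4$ for every $n$.*

*Proof.* Divide the agents into blocks of length $K$. Use the threshold $1/\Lambda$ in odd blocks and $\Lambda$ in even blocks. Let $H_i$ be the event that block $i$ is unanimous, for 1 if $i$ is odd and for 0 if $i$ is even. Let $H_0$ be the whole space.

For odd $i$, split $H_i^c$ according to the first zero in the block. The agent who chooses it has posterior odds at most $1/\Lambda$. By (2) and symmetry,
$$\mathbb P^1(H_i)\ge1-1/\Lambda\quad(i\text{ odd}),\qquad\mathbb P^0(H_i)\ge1-1/\Lambda\quad(i\text{ even}).\tag{9}$$

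We prove by induction that $\mathbb P^j(H_i)\ge1/2$ for both $j$. This is clear for $i=0$. By symmetry, it suffices to carry out the step for odd $i$, where (9) handles $j=1$.

Consider the event that $H_{i-1}$ holds and that all agents of block $i$ before $n$ have decided 1. On this event agent $n$ observes one specific vector $v$, the same one that she observes on $H_{i-1}\cap H_i$. Hence
$$\rho_n(v)\ge\mathbb P^1(v_n=v)\ge\mathbb P^1(H_{i-1}\cap H_i)\ge\frac12-\frac1\Lambda>\frac14.$$
She therefore decides 0 only if $L(s_n)<4/\Lambda$. A union bound and (9) give
$$\mathbb P^0(H_i)\ge\mathbb P^0(H_{i-1})-K\,G_0(4/\Lambda)\ge1-\frac1\Lambda-\frac14\ge\frac12.$$
This completes the induction. Every agent thus errs with probability at least $1/2$ in one of the two states. ∎

### 5.4 Discussion

Let $K_{\rm all}(\Lambda)$ be the least $K_0$ such that, in every window model with $K\ge K_0$, all profiles with bias at most $\Lambda$ learn almost surely. Define $K_{\rm known}(\Lambda)$ in the same way for known preferences.

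**Corollary 1.** *Under Unbounded Likelihood Ratios, for $\Lambda>4$,*
$$\frac1{4\bar G(4/\Lambda)}\le K_{\rm known}(\Lambda)\le\left\lceil\frac{96\log(2\Lambda)}{G(1/(8\Lambda))}\right\rceil,\qquad K_{\rm known}(\Lambda)\le K_{\rm all}(\Lambda)\le2+\frac{4\log\Lambda}{\bar G(\Lambda^{-2})}.$$

*Proof.* The first two bounds are Theorems 5 and 4. The last follows from Theorem 1, inequality (1), and $\log(1+x)\ge x\log2$ on $[0,1]$. ∎

For symmetric signals, $G=\bar G$, and $1/G(1/\Lambda)$ is the mean wait for a signal that favors the true state by a factor above $\Lambda$. Two cases are explicit as $\Lambda\to\infty$.

- For power tails with exponent $a$, $K_{\rm known}(\Lambda)=\Lambda^{a+o(1)}$.
- For Gaussian signals with a common variance, $\log K_{\rm known}(\Lambda)\sim(\log\Lambda)^2/(2\sigma^2)$, where $\sigma^2$ is the conditional variance of $\log L$.

## 6 Forward looking agents and payoff externalities

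### 6.1 Learning in every equilibrium

Let $\mathbf x$ be the entire sequence of decisions, and suppose that agent $n$ receives
$$u_n=b_n(\theta,z_n)\,\mathbf 1_{\{x_n=\theta\}}+\psi_n(\theta,\mathbf x,z_n),\qquad 1\le b_n\le M,\quad 0\le\psi_n\le\gamma<1.\tag{10}$$
The functions are measurable and otherwise arbitrary. The term $\psi_n$ can express altruism, rivalry, conformity or congestion, and it may involve both earlier and later agents.

As in [7], an *equilibrium* is a profile in which each rule maximizes its agent's expected payoff given the other rules. Every Perfect Bayesian Equilibrium has this property.

**Theorem 6.** *Consider the window model with Unbounded Likelihood Ratios and payoffs (10). If (3) holds with $\Lambda=(M+\gamma)/(1-\gamma)$, then every equilibrium achieves almost sure learning, at the rate given in Theorem 2.*

*Proof.* Fix an equilibrium and an agent $n$. Given $\theta$, her signal is independent of the earlier decisions, of all types, and of the later signals. It affects later decisions only through $x_n$. So her expected payoff from either decision, given $(\theta,v_n,z_n,s_n)$, does not depend on $s_n$.

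Let $w^j(v,z)$ be her expected gain from deciding $j$ rather than $1-j$, given $\theta=j$, $v_n=v$ and $z_n=z$. By (10),
$$1-\gamma\le w^j(v,z)\le M+\gamma.$$
Given her information, her expected gain from deciding 1 rather than 0 is
$$\frac{R_nw^1-w^0}{1+R_n}.$$
A best response must therefore use the threshold $T_n=w^0/w^1$, almost surely. This threshold lies in $[1/\Lambda,\Lambda]$, so Theorems 1 and 2 apply. ∎

### 6.2 The altruistic learning game

In the game of [7], agent $n$ receives $(1-\delta)\sum_{k\ge n}\delta^{k-n}\mathbf 1_{\{x_k=\theta\}}$, with $0<\delta<1$.

**Corollary 2.** *Consider this game in the window model with Unbounded Likelihood Ratios.*

*(a) If $\delta<1/2$ and (3) holds with $\Lambda=1/(1-2\delta)$, every equilibrium achieves almost sure learning.*

*(b) For any $\delta<1$, if (3) holds with $\Lambda=1/(1-\delta)$, the same is true of every equilibrium whose rules are nondecreasing in each observed decision.*

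*Proof.* Divide the payoff by $1-\delta$. Part (a) is Theorem 6 with $M=1$ and $\gamma=\delta/(1-\delta)$.

For (b), fix all signals and types. Raising $x_n$ from 0 to 1 cannot lower any later decision. Hence $1\le w^j\le1/(1-\delta)$ for both $j$, and the proof of Theorem 6 gives bias at most $1/(1-\delta)$. ∎

Equilibria of this game exist when randomization is allowed. A rule affects the law of the decisions only through the pairs
$$\bigl(\mathbb P^0(x_n=1\mid v_n=v),\ \mathbb P^1(x_n=1\mid v_n=v)\bigr).$$
The set of pairs attainable by randomized tests between two distributions is compact [14, Section 3.2]. The loss $\sum_n\delta^n\mathbb P(x_n\ne\theta)$ is continuous on the product of these sets, so it has a minimizer. A minimizer is an equilibrium, because agent $n$ cannot affect the terms before $n$.

Part (b) is a long-memory counterpart of Conjecture 1 of [7]. It does not address that conjecture for $K=1$. We also do not claim that equilibria with the monotonicity in (b) exist for every $K$.

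### 6.3 Discussion

For $K=1$, it is remarked in [7, Section 6.2] that the myopic profile is the only equilibrium when $\delta<1/2$. Part (a) cannot be obtained by such a reduction, as the following example shows.

**Example 1.** Let $K\ge2$, and let signals on $[0,1]$ have densities $2s$ in state 1 and $2(1-s)$ in state 0. Suppose all agents are myopic and $x_1=1$.

The histories $11$ and $10$ have odds $5$ and $3/7$. So agent 2 changes the decision of agent 3 exactly when $1/6<s_3<7/10$. This has probability $104/225$ in state 1 and $136/225$ in state 0. For agent 2, therefore,
$$w^0-w^1\ge\frac{32}{225}\,\delta-\frac{2\delta^2}{1-\delta}.$$
The right side is positive for small $\delta>0$. Her best threshold then exceeds 1, so the myopic profile is not an equilibrium.

## 7 Conclusions

### 7.1 Summary

Under Unbounded Likelihood Ratios, a common objective is not needed for learning with finite memory. It is enough that thresholds are bounded and that the window is long in relation to the bound. Table 1 lists the conditions that we have shown to imply almost sure learning.

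| Agents | Observation | Sufficient memory |
|---|---|---|
| Arbitrary thresholds in $[1/\Lambda,\Lambda]$ | Window | Condition (3) |
| Private preferences, bounded or as in Theorem 3(b) | Any network containing the window | A finite $K$ |
| Known preferences with bias at most $\Lambda$ | Any network containing the window | $96\log(2\Lambda)/G(1/(8\Lambda))$ |
| Any equilibrium of a game (10) | Window | (3) with $\Lambda=(M+\gamma)/(1-\gamma)$ |
| Any altruistic equilibrium, $\delta<1/2$ | Window | (3) with $\Lambda=1/(1-2\delta)$ |

*Table 1: Sufficient conditions for almost sure learning. By Theorem 5, no single window length works for all $\Lambda$.*

### 7.2 Research directions and open problems

Three questions remain.

1. When thresholds are private or depend on the window, our bounds on the memory differ. For power tails they place $K_{\rm all}(\Lambda)$ between $\Lambda^{a+o(1)}$ and $\Lambda^{2a+o(1)}$. We do not know the true exponent.
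2. For $\delta>1/2$, $K=1$ and symmetric signals, [7] gives a non-learning equilibrium. We do not know for which $\delta\ge1/2$ a long memory removes all such equilibria.
3. With more than two states, repeating a decision need not raise the odds of the corresponding state at every step. Extending the balance argument would require a substitute for Lemma 3.
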